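# Exact Definable Relaxations of Generic Two-Trust-Region Subproblems with n ≥ 4 Need a Non-Nice Constraint of Almost Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-trust-region subproblem (TTRS) asks for the minimum of a quadratic over the intersection of two ellipsoids in $\mathbb R^n$. A convex relaxation that is exact for all objectives must describe the lifted convex hull of the feasible set, which has dimension $N=n(n+3)/2$. Yang and Burer described this hull for $n=2$. We consider $n\ge4$ and a generic pair of ellipsoids whose boundaries meet. We allow any relaxation built from finitely many auxiliary variables and finitely many convex constraint sets definable in $\mathbb R_{\rm an,exp}$, for example semialgebraic sets. We prove that if the relaxation is exact, then one of these sets is not nice (facially dual complete) and has dimension at least $N-3$. The hull itself has dimension $N$, so the bound is sharp to within three. For such ellipsoids, no finite combination of semidefinite, hyperbolic, exponential-cone and convex polynomial constraints is exact. This remains true if exact hulls of TTRS instances in fewer than $n$ variables are also allowed as constraints.

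**Key words.** trust-region subproblem, nonconvex quadratic programming, extended formulation, nice cone, hyperbolic programming

**AMS subject classifications.** 90C20, 90C22, 90C25, 90C26, 14P10

## 1. Introduction

We consider the two-trust-region subproblem of Celis, Dennis, and Tapia [8],

$$\text{(TTRS)}\qquad v^*:=\min_{x\in\mathbb R^n}\ x^TCx+2c^Tx\quad\text{s.t.}\quad g_i(x):=1-(x-a_i)^TA_i(x-a_i)\ge0,\quad i=1,2.$$

Here $A_1,A_2$ are positive definite and $C$ is any symmetric matrix. Write $E_i:=\{x:g_i(x)\ge0\}$ and $F:=E_1\cap E_2$. Replacing $xx^T$ by a matrix variable turns (TTRS) into a linear problem over the *lifted hull*

$$\mathcal H:=\operatorname{Conv}\{(x,xx^T):x\in F\},$$

which lies in a space of dimension $N:=n(n+3)/2$.

The corresponding hull has a semidefinite-programming (SDP) description for one ellipsoid, for an ellipsoid cut by a half-space [22], and for two balls [5, 14]. Ye and Zhang [24] raised the question of an exact formulation for two general ellipsoids. Bienstock [3] later solved TTRS in polynomial time without convex relaxation. Relaxations have meanwhile been strengthened by second-order-cone cuts [6], Kronecker products [1], extra variables [5], and the Lorentz positive cone [7].

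Yang and Burer [23] found all the inequalities needed to describe $\mathcal H$ when $n=2$, and they adapted these to obtain cuts in higher dimensions. They argued that an exact relaxation is worth finding despite Bienstock's algorithm, because TTRS occurs inside larger problems. Classifications of valid quadratics have recently produced exact hulls for other planar sets [25].

This history suggests two sources of constraints from which to assemble $\mathcal H$: the standard cones of convex optimization, in any size, and exact hulls of problems in fewer variables. We show that they do not suffice, even together. Our main result, Theorem 4.3, gives the following.

> Let $n\ge4$, and let the ellipsoids be generic with intersecting boundaries (Assumption 1.1). Every exact relaxation built from finitely many definable convex constraint sets uses a set that is not nice and has dimension at least $N-3$.

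Definability is a mild regularity condition, recalled in section 1.1. Nice sets, defined in section 2.2, include all semidefinite and hyperbolicity cones. The single constraint $(x,X)\in\mathcal H$ is exact and has dimension $N$. Thus auxiliary variables and nice constraints, in any number, can save at most three dimensions in the remaining constraint.

Two lines of earlier work are closest to ours. Scheiderer [21] used sums of squares to construct convex semialgebraic sets with no SDP lift. We borrow his idea of examining an analytic section of a lift at a generic point. An obstruction to SDP lifts does not by itself exclude hyperbolic lifts, since some hyperbolicity cones have no SDP lift [17]. Fawzi [11], Averkov [2], and Saunderson [20] bounded the size of the factors in lifts over products of cones. From them we take the principle that a small factor cannot distinguish large faces. Their bounds restrict every factor, whereas we leave the nice factors unrestricted. The use of niceness to extend multipliers from a face of a lift appears in [12].

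Section 2 defines the relaxations we consider. Section 3 constructs faces of $\mathcal H$ that come from cusps. Section 4 proves the main theorem, and section 5 gives consequences and limitations.

### 1.1. Notation, terminology, and a genericity assumption

Following [23], we call the points of $\operatorname{vert}(F):=\operatorname{bd}(E_1)\cap\operatorname{bd}(E_2)$ *vertices*. A quadratic is *valid* if it is nonnegative on $F$. Every quadratic in $x$ is identified with its linearization, an affine function of $(x,X)$. The dimension of a convex set is that of its affine hull, and $\operatorname{ri}$ denotes relative interior.

Put $\hat x:=(1,x)$, and let $G_i$ be the symmetric matrix with $g_i(x)=\hat x^TG_i\hat x$.

**Assumption 1.1.** *The set $\operatorname{vert}(F)$ is nonempty, and the polynomial $\det(G_1-\lambda G_2)$ has no repeated real root.*

The second condition fails only within a proper algebraic subset of the data. **From now on, $n\ge4$ and Assumption 1.1 holds.**

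*Definable* means definable, with real parameters, in the o-minimal structure $\mathbb R_{\rm an,exp}$. This class contains all semialgebraic sets, the exponential function, and restrictions of analytic functions to compact boxes. It is closed under Boolean operations and quantification over real variables. Unless called compact, a box is open and nonempty. We use two standard consequences of definable choice and analytic cell decomposition [9, 10].

- **(D1)** If $(S_p)_{p\in U}$ is a definable family of nonempty sets indexed by a box $U$, then on some smaller box there is a definable analytic map $s$ with $s(p)\in S_p$.
- **(D2)** A definable subset of a box either contains a box or is nowhere dense.

## 2. Convex relaxations of TTRS

### 2.1. Formulations and exactness

A *formulation* consists of definable convex sets $B_1,\dots,B_J$, called *blocks*, and affine maps $T_1,\dots,T_J,\pi$ on some $\mathbb R^r$. The map $\pi$ takes values in the space of pairs $(x,X)$. The feasible set of the formulation is

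$$P:=\{z\in\mathbb R^r:\ T_j(z)\in B_j,\ j=1,\dots,J\}.$$

There is no limit on $r$ or $J$, and all the data may depend arbitrarily on $E_1$ and $E_2$.

The formulation is a *relaxation* if $\pi(P)\supseteq\mathcal H$. A relaxation is *exact* if the infimum of the linearized objective over $\pi(P)$ is $v^*$ for every $(C,c)$. Since $\mathcal H$ is compact and convex, exactness is equivalent to $\pi(P)=\mathcal H$.

### 2.2. Nice blocks and small blocks

**Definition 2.1.** A convex set $B$ is *nice* if, for every nonempty face $\Phi$, each affine function that is nonnegative on $\Phi$ agrees on $\Phi$ with an affine function that is nonnegative on $B$. The set $B$ is *small* if $\dim B\le N-4$.

For a closed convex cone, $\Phi^*$ is the closure of $B^*+\Phi^\perp$. Our definition of niceness is then the usual requirement that $B^*+\Phi^\perp$ be closed for every face [18].

**Table 1.** *Blocks covered by the main theorem.*

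| Block | Restriction | Type |
|---|---|---|
| semidefinite, second-order, or hyperbolicity cone | none | nice |
| $\{s:h(s)\le0\}$ with $h$ a convex polynomial | none | nice |
| point, half-line, three-dimensional exponential or power cone | none | small |
| lifted hull of a definable subset of $\mathbb R^k$, its homogenization, or its cone of valid quadratics | $k\le n-1$ | small |
| completely positive or copositive cone of order $k$ | $k\le n$ | small |

**Proposition 2.2.** *The blocks in Table 1 are definable and have the stated types.*

*Proof.* Definability is standard; for convex hulls use Carathéodory's theorem. The cones in the first row are all hyperbolicity cones. These are amenable [16, Theorem 1.1], and amenable cones are nice [15, Proposition 13].

In the second row, $h$ vanishes on any proper face $\Phi$, and hence on its affine hull. That affine hull therefore lies in the block and equals $\Phi$. An affine function that is nonnegative on $\Phi$ is thus constant there, and it extends as a constant.

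The remaining blocks have dimension at most $n(n+1)/2=N-n\le N-4$. ∎

Theorem 4.3 below therefore has the following consequence.

**Corollary 2.3.** *For $n\ge4$ and under Assumption 1.1, no relaxation whose blocks all come from Table 1 is exact.*

## 3. Local analysis at the vertices

Yang and Burer [23] study a quadratic through its *breaks*, its orders of vanishing along boundary curves. We construct affine functions that have break three along one direction in $\operatorname{vert}(F)$ and break two along all others. Their zero sets are cusps.

Set $d:=n-2\ge2$, and write points of $\mathbb R^d$ as $\xi=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. Give $u$ and $\partial_u$ *weight* 2, and give each $v_i$ and $\partial_{v_i}$ weight 3. Weights add under multiplication.

### 3.1. A family of cusps

Write $G_\lambda:=G_1-\lambda G_2$, and define $A_\lambda$ and $g_\lambda$ in the same way. Call a vertex $x$ *good* if $k^TG_2\hat x\ne0$ whenever $\lambda\in\mathbb R$ and $0\ne k\in\ker G_\lambda$.

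**Lemma 3.1.** *The gradients of $g_1$ and $g_2$ are independent at every vertex, so $\operatorname{vert}(F)$ is an analytic manifold of dimension $d$. The good vertices form an open dense subset of it.*

*Proof.* Let $\lambda$ be a real root of $\det G_\lambda$. The derivative of the determinant there is $-\operatorname{trace}(\operatorname{adj}(G_\lambda)G_2)$, which is nonzero by assumption. Hence $\ker G_\lambda$ is spanned by a single vector $k$, and

$$k^TG_2k\ne0.\tag{1}$$

Suppose $\nabla g_1(x)=\lambda\nabla g_2(x)$ at a vertex. Since $g_\lambda(x)=0$, we get $G_\lambda\hat x=0$. But $\hat x^TG_2\hat x=0$, contradicting (1). As $\nabla g_2(x)\neq0$, the gradients are independent.

Let $\operatorname{Tan}(x)$ be the tangent space of $\operatorname{vert}(F)$ at $x$. Counting dimensions gives

$$\big(\{\hat x\}\cup\{(0,w):w\in\operatorname{Tan}(x)\}\big)^\perp=\operatorname{span}\{G_1\hat x,G_2\hat x\}.\tag{2}$$

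Take $\lambda$ and $k$ as in (1), and suppose that $k^TG_2\hat x$ vanishes on a nonempty open set of vertices. At such a vertex, (2) gives $G_2k=\alpha G_\lambda\hat x+\beta G_2\hat x$ for some $\alpha,\beta$. Multiplying by $k^T$ contradicts (1). There are finitely many roots, so the vertices that are not good form a closed nowhere dense set. ∎

**Proposition 3.2.** *Every nonempty open subset of $\operatorname{vert}(F)$ contains the image of a definable analytic chart $y:U\to\operatorname{vert}(F)$, with $U\subset\mathbb R^d$ a box, that has the following property. There are affine functions $e_p$ on $\mathbb R^n$, depending definably and analytically on $p\in U$, with Taylor expansions*

$$e_p\big(y(p+(u,v))\big)=Q_p(v)-\gamma_pu^3+(\text{terms of weight at least }7).\tag{3}$$

*Here $Q_p$ is a positive definite quadratic form and $\gamma_p>0$.*

*Proof.* At a good vertex $x$, define

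$$\lambda:=\min_{0\ne w\in\operatorname{Tan}(x)}\frac{w^TA_1w}{w^TA_2w},\qquad e(x'):=\nabla g_\lambda(x)^T(x'-x).$$

The form $A_\lambda$ is positive semidefinite and singular on $\operatorname{Tan}(x)$. Since $g_\lambda$ vanishes at all vertices,

$$e(x')=(x'-x)^TA_\lambda(x'-x)\qquad\text{for all }x'\in\operatorname{vert}(F).\tag{4}$$

Let $w\ne0$ be a null vector of the form $A_\lambda$ restricted to $\operatorname{Tan}(x)$, and put $\tilde w:=(0,w)$. The vector $G_\lambda\tilde w$ lies in the left side of (2). So there are unique $\alpha,\beta$ with

$$G_\lambda\tilde w=\alpha G_\lambda\hat x+\beta G_2\hat x.\tag{5}$$

If $\beta=0$, then $k:=\tilde w-\alpha\hat x$ is a nonzero vector of $\ker G_\lambda$ with $k^TG_2\hat x=0$. This is impossible at a good vertex, so $\beta\ne0$.

Since $\beta$ is linear in $w$, the null space is a line. Thus $\lambda$ is a simple generalized eigenvalue, and $\lambda$, $e$, and $w$ can be chosen locally as analytic functions of $x$. We choose the sign of $w$ so that $\beta>0$.

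Now let $x+sw+s^2\zeta+O(s^3)$ be an analytic curve of vertices, and put $\tilde\zeta:=(0,\zeta)$. The coefficient of $s^2$ in the equation $g_i=0$ gives $2\tilde\zeta^TG_i\hat x=w^TA_iw$. Multiplying (5) by $2\tilde\zeta^T$, we obtain

$$-2\zeta^TA_\lambda w=\alpha\,w^TA_\lambda w+\beta\,w^TA_2w=\beta\,w^TA_2w=:\gamma>0.$$

By (4), $e$ equals $-\gamma s^3+O(s^4)$ along the curve.

Choose an analytic chart $y$ in which the vector field $w$ is $\partial_u$, and let $e_p$ be the function $e$ belonging to $x=y(p)$. By (4), its expansion starts with a positive semidefinite quadratic form whose kernel is the $u$-axis. We have just computed the coefficient of $u^3$. Every other monomial of degree at least three has weight at least seven. This proves (3). Restricting to a box whose closure lies in the domain makes all the maps definable. ∎

For $p\in U$, define

$$h_p:=g_1+g_2+e_p^2,\qquad Z_p:=\{x\in\operatorname{vert}(F):e_p(x)=0\}.$$

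The quadratic $h_p$ is valid, and its zero set in $F$ is $Z_p$. It therefore exposes the face $\operatorname{Conv}\{(x,xx^T):x\in Z_p\}$ of $\mathcal H$. The next lemma uses the fact that $Z_p$ leaves $y(p)$ in only one direction.

**Lemma 3.3.** *Let $p\in U$, and let $b\in\mathbb R^n$ satisfy $b^T\partial_uy(p)>0$. Then for some $\mu\in\mathbb R$,*

$$b^T(x-y(p))+\mu\|x-y(p)\|^2\ge0\qquad\text{for all }x\in Z_p.$$

*Proof.* The remainder in (3) is $O(u^2\|v\|+|u|\|v\|^2+\|v\|^3+u^4)$, which is $o(\|v\|^2+|u|^3)$. Hence every point $x=y(p+(u,v))$ of $Z_p$ close enough to $y(p)$ has $u\ge0$ and $\|v\|=O(u^{3/2})$. For such points,

$$b^T(x-y(p))=u\,b^T\partial_uy(p)+O(u^{3/2}).$$

This is nonnegative when $\|x-y(p)\|$ is smaller than some $\rho>0$. The choice $\mu=\|b\|/\rho$ handles all other points. ∎

### 3.2. Polynomials that vanish on a cusp

For a polynomial $L$, let $\mathcal D(L)$ be the span of $L$ and its partial derivatives of all orders. The next count is the source of the bound $N-3$. The symmetry used in its proof is a classical fact of apolarity [13].

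**Proposition 3.4.** *Let $Q$ be a positive definite quadratic form and let $\gamma>0$. Suppose that a nonzero polynomial $L(u,v)$ is weighted homogeneous, is nonnegative on $\mathbb R^d$, and vanishes wherever $Q(v)=\gamma u^3$. Then $\dim\mathcal D(L)\ge N-2$.*

*Proof.* After linear changes in $u$ and in $v$, the cusp is the zero set of $\Gamma:=\|v\|^2-u^3$. This polynomial is irreducible and takes both signs. By the sign-changing criterion [4, Theorem 4.5.1], it divides every polynomial that vanishes on its real zero set.

Write $L=\Gamma^iR$ with $i\ge1$ and $\Gamma\nmid R$. Then $R\ne0$ at some zero of $\Gamma$ other than the origin, and $\Gamma$ changes sign there. Since $L\ge0$, the exponent $i$ is even. So the weight $m$ of $L$ is at least 12, and if $m=12$ then $L$ is a constant multiple of $\Gamma^2$.

We claim that $\sigma(\partial)L\ne0$ for every nonzero form $\sigma$ of ordinary degree $k\le2$. Indeed,

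$$\sigma(\partial)L\equiv\frac{i!}{(i-k)!}\,\Gamma^{i-k}R\,\sigma(\nabla\Gamma)\pmod{\Gamma^{i-k+1}}.$$

If $\sigma(\partial)L=0$, then $\Gamma$ divides $\sigma(\nabla\Gamma)$. At the zero $(s^2,s^3\nu)$ of $\Gamma$, where $\|\nu\|=1$, the gradient is $s^3(-3s,2\nu)$. Scalar multiples of these vectors are dense in $\mathbb R^d$, so $\sigma=0$. This proves the claim.

Let $r_k$ be the dimension of the space obtained by applying to $L$ all constant-coefficient differential operators of weight $k$. Then $\dim\mathcal D(L)=\sum_kr_k$. The pairing $(\sigma,\sigma')\mapsto\sigma(\partial)\sigma'(\partial)L$ between operators of weights $k$ and $m-k$ has rank $r_k$, and it also has rank $r_{m-k}$. Hence $r_k=r_{m-k}$. The claim gives

$$r_0=r_2=r_4=1,\qquad r_3=r_5=d-1,\qquad r_6\ge d(d-1)/2.$$

The weights $0,\dots,5$ and $m-5,\dots,m$ thus contribute $2(2d+1)$ in total.

We show that the weights $6,\dots,m-6$ contribute at least $d(d-1)/2+1$. If $m>12$, this follows from $r_{m-6}=r_6\ge1$. If $m=12$, take a scalar $a$ and a symmetric matrix $S$, and compute

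$$\Big(a\,\partial_u^3+\sum_{k,l}S_{kl}\,\partial_{v_k}\partial_{v_l}\Big)\Gamma^2=a(120u^3-12\|v\|^2)+8v^TSv+4\operatorname{trace}(S)(\|v\|^2-u^3).$$

If this is zero, then $\operatorname{trace}(S)=30a$ and $8S=-108aI$, which force $a=0$ and $S=0$. So $r_6=d(d-1)/2+1$ in this case.

In both cases,

$$\dim\mathcal D(L)\ge2(2d+1)+\frac{d(d-1)}2+1=\frac{n^2+3n-4}{2}=N-2.\qquad∎$$

## 4. Global analysis of exact relaxations

We begin with a standard duality fact. It splits an inequality that holds on a face of $P$ among the blocks.

**Lemma 4.1.** *Let $P'$ be a nonempty face of $P$, and let $\Phi_j$ be the smallest face of $B_j$ containing $T_j(P')$. Every affine function $f$ that is nonnegative on $P'$ can be written as $f=\sum_jf_j\circ T_j$, where each $f_j$ is affine and nonnegative on $\Phi_j$.*

*Proof.* Choose $z_0\in\operatorname{ri}P'$. Then $T_j(z_0)\in\operatorname{ri}T_j(P')\subseteq\operatorname{ri}\Phi_j$ [19, Theorems 18.1 and 18.2]. If $T_j(z)\in\Phi_j$ for all $j$, then $z_0-\epsilon(z-z_0)\in P$ for small $\epsilon>0$, and so $z\in P'$. Hence $P'=\{z:T_j(z)\in\Phi_j\text{ for all }j\}$.

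Minimize $f(z)$ over $z\in\mathbb R^r$ and $s_j\in\Phi_j$, subject to $s_j=T_j(z)$. The optimal value is nonnegative, and there is a feasible point in the relative interior of the domain. Lagrange multipliers $\eta_j$ therefore exist [19, Theorem 28.2], with

$$f(z)+\sum_j\eta_j^T(s_j-T_j(z))\ge0\qquad\text{for all }z\in\mathbb R^r,\ s_j\in\Phi_j.$$

The affine function $f-\sum_j\eta_j^TT_j$ is bounded below, so it is a constant $\kappa$. Moreover, $\kappa+\sum_j\inf_{s\in\Phi_j}\eta_j^Ts\ge0$. Distributing $\kappa$ among the functions $s\mapsto\eta_j^Ts$ gives the $f_j$. ∎

For the rest of the section, fix a formulation such that

$$\pi(P)\subseteq\mathcal H,\quad\text{and}\quad(x,xx^T)\in\pi(P)\text{ for all }x\text{ in a nonempty open subset of }\operatorname{vert}(F).\tag{6}$$

Every exact relaxation satisfies (6). Apply Proposition 3.2 inside this open subset. By (D1), after shrinking $U$, there is a definable analytic map $z:U\to P$ with

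$$\pi(z(q))=\big(y(q),\,y(q)y(q)^T\big).$$

The box $U$ now stays fixed.

For $p\in U$, let $P_p$ be the face of $P$ on which $h_p\circ\pi$ vanishes. For $q\in U$,

$$z(q)\in P_p\iff e_p(y(q))=0.\tag{7}$$

In particular, $z(p)\in P_p$. Let $\Phi_j(p)$ be the smallest face of $B_j$ containing $T_j(P_p)$. It consists of those $s\in B_j$ for which $\theta s+(1-\theta)s'\in T_j(P_p)$ for some $s'\in B_j$ and $\theta\in(0,1]$. So it depends definably on $p$.

Call the block $B_j$ *passive at $p$* if $T_j(z(q))\in\Phi_j(p)$ for **every** $q\in U$. In that case the face $\Phi_j(p)$ does not distinguish the cusp from the other vertices in the chart.

**Proposition 4.2.** *A small block is passive at every $p$ outside a nowhere dense subset of $U$.*

*Proof.* Suppose the conclusion fails for $B_j$. By (D2), there is a box $U'\subseteq U$ on which $B_j$ is nowhere passive. Let $W$ be the space of functions $q\mapsto a(T_j(z(q)))$ on $U$, where $a$ is affine. Its elements are analytic, and $\dim W\le\dim B_j+1$. We prove that $\dim W\ge N-2$, so that $B_j$ is not small.

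*Step 1: functions in $W$ that vanish on the cusps.* Put $D:=\operatorname{Conv}T_j(z(U))$. For $p\in U'$, the set $D\cap\Phi_j(p)$ is a nonempty proper face of $D$. It lies in a supporting hyperplane of $D$ that does not contain $D$ [19, Theorem 11.6 and Corollary 18.1.3]. By (7), there is therefore $\varphi_p\in W$ with

$$\varphi_p\ge0\text{ on }U,\qquad\varphi_p\not\equiv0,\qquad\varphi_p(q)=0\text{ whenever }e_p(y(q))=0.\tag{8}$$

By (D1), after shrinking $U'$, we may assume that $p\mapsto\varphi_p\in W$ is analytic.

*Step 2: the leading form.* Expand $\omega(p,\xi):=\varphi_p(p+\xi)$ as a power series in $\xi$, with coefficients analytic in $p\in U'$. The series is nonzero because $U$ is connected. Let $m$ be the least weight of a monomial whose coefficient is not identically zero on $U'$. Choose $p_0\in U'$ at which the weight-$m$ part $L$ of $\omega(p_0,\cdot)$ is nonzero.

As $\delta\downarrow0$, we have, uniformly on bounded sets,

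$$\delta^{-m}\,\omega\big(p_0,(\delta^2u,\delta^3v)\big)\to L(u,v),$$

$$\delta^{-6}\,e_{p_0}\big(y(p_0+(\delta^2u,\delta^3v))\big)\to Q_{p_0}(v)-\gamma_{p_0}u^3.$$

The first limit shows that $L\ge0$. Let $\xi\ne0$ be a zero of the second limit. That polynomial takes both signs in every ball about $\xi$. So for small $\delta$ the second rescaled function has a zero in the ball, and by (8) the first vanishes at the same point. It follows that $L(\xi)=0$, and by continuity $L(0)=0$ too. Proposition 3.4 gives $\dim\mathcal D(L)\ge N-2$.

*Step 3: differentiating in $p$.* Let $\sigma$ be a weighted homogeneous polynomial of weight $k$. Define

$$\varphi^\sigma:=\sigma(-\partial_p)\varphi_p\big|_{p=p_0}\in W.$$

Since $\varphi_p(q)=\omega(p,q-p)$, the chain rule expresses $\varphi^\sigma(p_0+\xi)$ as $\sigma(\partial_\xi)\omega(p_0,\xi)$ plus further terms. In each further term, at least one derivative falls on the first argument of $\omega$. Such derivatives create no monomials of weight below $m$, by the choice of $m$. The remaining derivatives in $\xi$ have total weight less than $k$. Hence

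$$\varphi^\sigma(p_0+\xi)=\sigma(\partial)L(\xi)+(\text{terms of weight greater than }m-k).$$

Choose weighted homogeneous $\sigma_1,\sigma_2,\dots$ such that the polynomials $\sigma_l(\partial)L$ form a basis of $\mathcal D(L)$. The functions $\varphi^{\sigma_l}$ have linearly independent lowest-weight parts, so they are linearly independent. Thus $\dim W\ge\dim\mathcal D(L)\ge N-2$. ∎

We can now prove the main theorem.

**Theorem 4.3.** *Let $n\ge4$, and let Assumption 1.1 hold. Suppose that a formulation with finitely many definable convex blocks is an exact relaxation of (TTRS), or more generally satisfies (6). Then one of its blocks is not nice and has dimension at least*

$$N-3=\frac{n(n+3)}2-3.$$

*Proof.* Suppose that every block is nice or small. By Proposition 4.2, there is a box $U''\subseteq U$ on which all small blocks are passive. Fix a unit vector $\nu\in\mathbb R^{d-1}$, and take a short open segment

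$$p(t):=\bar p+(0,t\nu)$$

in $U''$. Put $x(t):=y(p(t))$. The vectors $\partial_uy(p(t))$ and $x'(t)$ are independent. After shortening the segment, we can therefore fix $b\in\mathbb R^n$ with

$$b^T\partial_uy(p(t))>0\quad\text{and}\quad b^Tx'(t)>0\qquad\text{for all }t.$$

*Step 1: extending an inequality from the cusp.* For each $t$, Lemma 3.3 gives a number $\mu(t)$ such that

$$f_t(x):=b^T(x-x(t))+\mu(t)\|x-x(t)\|^2$$

is nonnegative on $Z_{p(t)}$. Since $\pi(P)\subseteq\mathcal H$, the affine function $f_t\circ\pi$ is nonnegative on $P_{p(t)}$. Lemma 4.1 gives

$$f_t\circ\pi=\sum_jf_{t,j}\circ T_j,\qquad f_{t,j}\ge0\text{ on }\Phi_j(p(t)).$$

If $B_j$ is nice, replace $f_{t,j}$ by an affine function that agrees with it on $\Phi_j(p(t))$ and is nonnegative on $B_j$. Otherwise $B_j$ is passive at $p(t)$, and $f_{t,j}$ is already nonnegative on $T_j(z(U))$.

Let $\ell_t$ be the resulting sum, an affine function on $\mathbb R^r$. It still agrees with $f_t\circ\pi$ on $P_{p(t)}$. By (7), for all $q\in U$,

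$$\ell_t(z(q))\ge0,\qquad\text{and}\qquad\ell_t(z(q))=f_t(y(q))\ \text{ if }e_{p(t)}(y(q))=0.\tag{9}$$

The conditions (9) on the pair $(\mu(t),\ell_t)$ are definable. By (D1), the pair can be chosen analytically in $t$ on a subinterval. We reparametrize so that this subinterval is centered at $t=0$.

*Step 2: one vertex lies on two nearby cusps.* Define the analytic functions

$$\varepsilon(t,q):=e_{p(t)}(y(q)),\qquad\Delta(t,q):=\ell_t(z(q))-f_t(y(q)),$$

and put $q_s:=p(0)+(s,0)$. Since $q_0=p(t)+(0,-t\nu)$, expansion (3) gives

$$\varepsilon(t,q_0)=Q_{p(0)}(\nu)\,t^2+O(t^3),\qquad\varepsilon(0,q_s)=-\gamma_{p(0)}s^3+O(s^4).$$

Fix a small $\tau>0$. For all sufficiently small $s>0$, we have $\varepsilon(\pm\tau,q_s)>0$ and $\varepsilon(0,q_s)<0$. So $\varepsilon(\cdot,q_s)$ has a zero in $(-\tau,0)$ and another in $(0,\tau)$. By (9), $\Delta(\cdot,q_s)$ vanishes at both. Rolle's theorem gives a zero of $\partial_t\Delta(\cdot,q_s)$ in $(-\tau,\tau)$. Letting $s$ and then $\tau$ tend to zero, we conclude that

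$$\partial_t\Delta(0,q_0)=0.\tag{10}$$

*Step 3: the contradiction.* We have $y(q_0)=x(0)$. By (9), the function $t\mapsto\ell_t(z(q_0))$ is nonnegative and vanishes at $t=0$, so its derivative there is zero. Consequently

$$\partial_t\Delta(0,q_0)=-\frac{d}{dt}f_t(x(0))\Big|_{t=0}=b^Tx'(0)>0.$$

This contradicts (10). ∎

## 5. Consequences, an example, and open cases

### 5.1. Branching and the cone of valid quadratics

Condition (6) is local, so subdividing the feasible region does not remove the obstruction.

**Corollary 5.1.** *Let $n\ge4$, let Assumption 1.1 hold, and let $F=F_1\cup\dots\cup F_s$. The lifted hull of at least one $F_i$ is not of the form $\pi(P)$ for any formulation whose blocks are all nice or small.*

*Proof.* Suppose each hull is of this form, say $\pi_i(P_i)$. Take a chart $y:U\to\operatorname{vert}(F)$ from Proposition 3.2. The definable sets $\{q\in U:(y(q),y(q)y(q)^T)\in\pi_i(P_i)\}$ cover $U$. By (D2), one of them contains a box. The corresponding formulation satisfies (6), contradicting Theorem 4.3. ∎

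Yang and Burer work with the cone $\mathcal K$ of valid quadratics. The theorem also restricts descriptions of this cone.

**Corollary 5.2.** *Let $n\ge4$, and let Assumption 1.1 hold. There is no representation $\mathcal K=\{\pi(z):T_j(z)\in B_j,\ j=1,\dots,J\}$ with linear maps $\pi,T_j$ in which each $B_j$ is a semidefinite cone or a small definable convex cone.*

*Proof.* Suppose there is one, and apply Lemma 4.1 with $P'=P$. A linear functional $\ell$ is nonnegative on $\mathcal K$ exactly when $\ell\circ\pi=\sum_j\ell_j\circ T_j$ for linear functionals $\ell_j$ that are nonnegative on $\Phi_j$. The condition on $\ell_j$ says that its restriction to $\operatorname{span}\Phi_j$ lies in the dual cone of $\Phi_j$ within that span. This dual cone is definable, and it is either small or isomorphic to a semidefinite cone.

A point $(x,X)$ belongs to $\mathcal H$ exactly when evaluation at $(x,X)$ is nonnegative on $\mathcal K$. We obtain an exact relaxation with nice and small blocks, contradicting Theorem 4.3. ∎

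### 5.2. An example

In $\mathbb R^4$, consider

$$x_1^2+x_2^2+x_3^2+x_4^2\le1,\qquad\tfrac13x_1^2+\tfrac12x_2^2+2x_3^2+3x_4^2\le1.$$

The roots of $\det(G_1-\lambda G_2)$ are $\frac13,\frac12,1,2,3$, and $(0,\sqrt{2/3},\sqrt{1/3},0)$ is a vertex. So Assumption 1.1 holds.

Here $N=14$, and every exact relaxation in the sense of section 2.1 needs a non-nice block of dimension at least 11. A three-variable TTRS hull has dimension at most 9, and the completely positive cone of order four has dimension 10. No finite number of these closes the gap, whatever semidefinite or hyperbolic constraints accompany them.

### 5.3. What is not covered

Some assumption on the ellipsoids is necessary. Two balls have an exact SDP relaxation [5, 14], and for them $\det(G_1-\lambda G_2)$ has a root of multiplicity at least $n-1$. Our proof needs $\dim\operatorname{vert}(F)\ge2$, so it says nothing about $n=3$. It also does not address approximate relaxations, or relaxations that depend on the objective.

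An infinite definable family of cuts, such as the lifted-RLT inequalities of [23], counts here as a single block. Theorem 4.3 does not decide whether such a family closes the gap. It shows that, for $n\ge4$ and under Assumption 1.1, a description of $\mathcal H$ by cuts cannot be rewritten with finitely many definable nice or small constraints.
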